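# Low Latency Can Cost $2^{n^{\Omega(1)}}$ Storage in Linear Secure Coded Computing over Fields of Large Characteristic

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Master stores secret shares of a matrix at $n$ workers and asks them for matrix-vector products. When any $z$ workers may collude, Staircase codes minimize the download from whichever workers respond, and they use no more storage than ordinary secret sharing. We show that this fails by a wide margin for general collusion patterns.

We measure latency by download time. For every large $n$ and every finite field of characteristic greater than $n$, we construct a pattern that has an ideal linear secret sharing scheme. Nevertheless, every linear code for it either has shares at least $2^{n^{1/15}}$ times as large as the data or, for some worker speeds, waits more than $n^{1/15}$ times the cut-set bound. This holds for any number of sub-tasks, even if the workers learn all the speeds before responding.

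Conversely, when the speeds are announced, every ideal pattern has a linear code with storage $n^t$ whose latency is always within a factor $1+n/t$ of the cut-set bound. When workers instead answer in a fixed order, the worst ideal patterns lose a factor $\Theta(n)$, even with nonlinear codes and unlimited storage.

## I. Introduction

In secure coded computing, a Master owns a confidential matrix $A$ and needs products $A\mathbf x$ for many vectors $\mathbf x$. It secret shares $A$ once among $n$ untrusted workers, and it does not know at that point which workers will be slow. Bitar, Parag and El Rouayheb [1] used download as a proxy for delay and showed that Staircase codes [2] reduce the Master's waiting time. They left open the design of codes that minimize latency.

**Example 1.** Take three workers, no two of which collude. Split $A$ into blocks $A_1,A_2$ over $GF(5)$, and draw random keys $K_1,K_2$. Worker $i\in\{1,2,3\}$ stores
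$$K_1+iA_1+i^2A_2,\qquad K_2+iA_2 .$$
If all three respond, their first sub-tasks determine $A\mathbf x$. If only two respond, each completes both sub-tasks. The download is optimal in both cases, and each share is no larger than $A$.

Thus, for threshold collusion, adapting to stragglers costs no storage. Trust is often less symmetric than a threshold, since workers may share an owner, a network or a software supplier. It is natural to hope that every collusion pattern with small secret shares also has a small code with nearly optimal latency. The next example points to an obstruction.

**Example 2.** Share a symbol by drawing a random $L\times L$ matrix $X$ whose trace is that symbol. Worker $(i,j)$ receives $g_i^TXg_j$. There are $O(L)$ vectors $g_i$ for which the secret survives the loss of any $L^2$ of the $O(L^2)$ workers (Lemma 5). The cut-set bound then allows $m$ secret symbols to be recovered from $O(m)$ downloaded symbols.

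However, if a linear decoder applies an $m\times m$ matrix $R_{ij}$ to the symbols of worker $(i,j)$, then
$$\sum_{i,j}g_ig_j^T\otimes R_{ij}=I_L\otimes I_m .$$
Comparing ranks shows that it downloads at least $Lm$ symbols.

Example 2 defeats one code. Our main result turns it into a pattern that defeats every linear code of moderate size.

### A. Contributions

Call a pattern *ideal* if it has a linear secret sharing scheme with one-symbol secrets and one-symbol shares.

1. *Storage lower bound.* In characteristic greater than $n$, some ideal patterns force every linear code to lose either a factor $n^{\Omega(1)}$ in latency or a factor $2^{n^{\Omega(1)}}$ in storage (Theorem 1).
2. *Codes for every pattern.* When the workers are told the speeds, any linear secret sharing scheme can be converted into a code whose download latency approaches the cut-set bound as its storage grows (Theorem 2).
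3. *Fixed response order.* When workers stream their results in a fixed order, as in [1], some ideal patterns force a loss of $\Omega(n)$ for all codes. Ordinary secret sharing loses at most a factor $n$ (Theorem 3).

Together, the first two results show that, in characteristic greater than $n$, the worst-case storage that linear codes need for latency within a factor two of optimal is $2^{n^{\Theta(1)}}$ over ideal patterns. We do not determine the exponent.

### B. Related work

Wang and Wong [3] and Huang, Langberg, Kliewer and Bruck [4] determined the minimum download for threshold secret sharing. The codes of [4] and [2] attain it for every number of responding workers at minimum share size. Martínez-Peñas [5] extended the approach to algebraic geometry codes. PRAC [6] handles unequal speeds under threshold collusion by dispatching coded packets during the computation. General collusion patterns have been studied in private information retrieval, e.g., in [7].

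We know of no earlier superpolynomial separation between the share size needed for secret sharing and that needed for efficient download. The exponential bound of [8] for regenerating codes concerns the number of sub-tasks, which we leave unrestricted.

Exponential lower bounds on linear secret sharing itself follow from Razborov's rank method [9] and the lifting of Pitassi and Robere [10]. The rank method also applies to long secrets [11]. Those bounds cannot apply directly here, because our patterns are ideal. We keep their framework, but replace a linear functional that vanishes on the constraints by a matrix-valued functional that has small rank on them. We also use Minsky–Papert symmetrization [12] and a dimension count in the style of Smolensky [13].

The final encoding step in Theorem 2 is the known conversion of replication into reduced download [14], [15]. Theorem 3 adapts Csirmaz's chain argument [16].

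### C. Organization

Section II gives the model and Section III states the results. Section IV constructs the codes. Sections V and VI prove the storage lower bound. Section VII treats fixed response orders, and Section VIII concludes.

## II. System Model

### A. Computation and workers

The data is an $m\times\ell$ matrix $A$ over a finite field $\mathbb F$, and $\mathbf x$ is public. The workers are indexed by $[n]=\{1,\dots,n\}$. A *collusion pattern* is a nonempty family $\mathcal Z$ of proper subsets of $[n]$ that is closed under taking subsets. Every $Z\in\mathcal Z$ must learn nothing about $A$.

### B. General scheme

A linear code applies the same linear map to each column of $A$, with fresh uniform keys. Multiplying the shares by $\mathbf x$ gives shares of $A\mathbf x$. It therefore suffices to consider one uniform secret $W\in\mathbb F^m$, an independent uniform key vector $K$, and shares
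$$S_i=G_i\begin{bmatrix}W\\K\end{bmatrix}.$$
We require $(S_i)_{i\in Z}$ to be independent of $W$ for every $Z\in\mathcal Z$. Equivalently, for every value of $W$, some value of $K$ makes all the shares of $Z$ zero.

The code has *storage* $s$ if each $G_i$ has at most $sm$ rows. The designer may choose $m$ and the key length freely.

A *linear secret sharing scheme* for $\mathcal Z$ is a linear code in which every set outside $\mathcal Z$ can recover $W$. The pattern is *ideal over $\mathbb F$* if it has such a scheme with $m=s=1$.

### C. Delay model

Let $v\in\mathbb R_{\ge0}^n$ be the vector of speeds. By time $\tau$, worker $i$ can return $\lfloor\tau v_im\rfloor$ symbols. Only this download is charged.

The shares are fixed before $v$ is known. Afterwards the workers are told $v$, and worker $i$ returns $Q_iS_i$ for a matrix $Q_i$ that may depend on $v$. The *waiting time* $T(v)$ is the least time at which some choice of responses determines $W$. The model of [1], in which each response is a prefix of a fixed sequence, allows only some of these choices. Our lower bounds therefore apply to it as well.

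Define
$$C(v)=\min_{Z\in\mathcal Z}\sum_{i\notin Z}v_i .$$
Lemma 4 below gives the cut-set bound $T(v)\ge 1/C(v)$. For threshold $z$ and $d$ responding workers of speed one, this is the familiar $1/(d-z)$. The *slowdown* of a code is
$$\sup_{v:\,C(v)>0}T(v)\,C(v).$$

## III. Our Results

**Theorem 1 (Storage lower bound).** *Let $t\ge2$ and $\kappa\ge1$ be integers, and let $\mathbb F$ have characteristic greater than $2t$. There is a pattern on*
$$n=O\big(t^{10}\kappa^4\log^2(t\kappa)\big)$$
*workers that is ideal over $\mathbb F$, together with a finite family of speed vectors with $C(v)>0$, such that the following holds. Every $\mathbb F$-linear code with storage $s$ achieves $T(v)\le\kappa/C(v)$ on at most a fraction $8ns\,2^{-t}$ of the family.*

*In particular, for all sufficiently large $n$ and every $\mathbb F$ of characteristic greater than $n$, there is a pattern on $n$ workers, ideal over $\mathbb F$, for which every $\mathbb F$-linear code with slowdown at most $n^{1/15}$ has storage at least $2^{n^{1/15}}$.*

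The implied constant is absolute. The next theorem shows that the cut-set bound is the right benchmark, since enough storage approaches it for all speeds at once.

**Theorem 2 (Resharing codes).** *Suppose $\mathcal Z$ has a linear secret sharing scheme with storage $\sigma$ over a finite field $\mathbb F$. For every integer $t\ge1$, it has an $\mathbb F$-linear code with storage at most $(n\sigma)^t$ and slowdown at most $1+n/t$.*

These codes need the workers to know the speeds. To see that this is unavoidable, define a *fixed-order code* as any joint distribution of $W$ and $n$ finite sequences of symbols in which the sequences of each $Z\in\mathcal Z$ are independent of $W$. Each worker returns its sequence in order. No linearity is assumed.

**Theorem 3 (Fixed response order).** *For every finite field $\mathbb F$ and every integer $L\ge2$, there is a pattern on $41L-1$ workers, ideal over $\mathbb F$, for which every fixed-order code has slowdown at least $(L-1)/40$. Every ideal pattern on $n$ workers has a fixed-order code with storage one and slowdown at most $n$.*

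We use two elementary lemmas.

**Lemma 4.** *Fix a linear code. For every $Z\in\mathcal Z$ there are matrices $E_i^Z$, with $m$ columns and at most $sm$ rows, that vanish for $i\in Z$ and have the following property. Whenever $T(v)\le\tau$, there are matrices $R_i$ of rank at most $\tau v_im$ such that*
$$\sum_iR_iE_i^Z=I_m\qquad\text{for all }Z\in\mathcal Z.\tag{1}$$

*Proof.* By privacy, there is a matrix $K_Z$ such that the key $K_ZW$ makes the shares of $Z$ zero. Let $E_i^ZW$ be the resulting share of worker $i$.

If the linear responses $Q_iS_i$ determine $W$, then $W=\sum_iP_iQ_iS_i$ for some matrices $P_i$ and all values of $(W,K)$. Put $R_i=P_iQ_i$ and substitute $K=K_ZW$. ∎

Taking ranks in (1) gives $1\le\tau\sum_{i\notin Z}v_i$, which is the cut-set bound.

**Lemma 5.** *For every field $\mathbb F$ and every $L\ge2$, there are vectors $g_1,\dots,g_{40L}\in\{0,1\}^L$ with the following properties over $\mathbb F$.*

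*(a) For each $j\in[L]$, after any $L$ vectors are deleted, the remaining vectors whose $j$th coordinate is zero span the hyperplane on which that coordinate is zero.*

*(b) For every nonzero $X\in\mathbb F^{L\times L}$, more than $L^2$ of the values $g_i^TXg_j$ are nonzero.*

The proof is in the Appendix.

## IV. Resharing Codes

We prove Theorem 2. Choose an extension $\mathbb K$ of $\mathbb F$ with at least $nt$ elements. Let $m_0$ be the secret length of the given scheme, and let $m$ be a multiple of both $m_0^t$ and $t[\mathbb K:\mathbb F]$.

*Encoding.* Set $S_\emptyset=W$. For every word $I$ over $[n]$ of length less than $t$, share $S_I$ into $S_{I1},\dots,S_{In}$, applying the given scheme blockwise with fresh keys. Worker $i$ stores $S_I$ for every word $I$ of length $t$ that contains $i$. There are $n^t$ words of length $t$, and each corresponding $S_I$ has at most $\sigma^tm$ symbols. The storage is therefore at most $(n\sigma)^t$.

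*Privacy.* Fix $Z\in\mathcal Z$ and a value of $W$. At each step, choose keys that make the shares indexed by $Z$ zero, using zero keys whenever the vector being shared is zero. Then $S_I=0$ for every word containing a member of $Z$. So everything stored by $Z$ is zero, as required.

*Decoding.* Given $v$, put
$$\tau=\frac{1+n/t}{C(v)},\qquad a_i=\min\{t,\lfloor t\tau v_i\rfloor\}.$$
For each $Z\in\mathcal Z$, either some $i\notin Z$ has $a_i=t$, or $\sum_{i\notin Z}a_i\ge t\tau C(v)-n=t$. Hence $C(a)\ge t$.

Call a word *admissible* if each $i$ occurs in it at most $a_i$ times. Let $I$ be admissible of length less than $t$, and let $D=\{i: Ii\text{ is admissible}\}$. Each $i\notin D$ occurs exactly $a_i$ times in $I$, so $\sum_{i\notin D}a_i<t$. Thus $D\notin\mathcal Z$, and $S_I$ is a linear function of $(S_{Ii})_{i\in D}$. By induction,
$$W=\sum_I V_I,$$
where $I$ ranges over admissible words of length $t$, and $V_I\in\mathbb F^m$ is a linear function of $S_I$.

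Give worker $i$ a list of $a_i$ labels from $\mathbb K$, with all labels distinct across workers. An admissible word of length $t$ determines $t$ distinct labels: the $k$th occurrence of $i$ uses the $k$th label of worker $i$.

Identify $\mathbb F^m$ with a space of matrices over $\mathbb K$ having $t$ rows, and put $h_\lambda=(1,\lambda,\dots,\lambda^{t-1})^T$. Any $t$ of the $h_\lambda$ form a basis. There are therefore unique row vectors $V_{I,\lambda}$ with
$$V_I=\sum_{\lambda\text{ used by }I}h_\lambda V_{I,\lambda}.$$
The owner of $\lambda$ stores $S_I$ for every $I$ that uses $\lambda$, so it can return $Y_\lambda=\sum_IV_{I,\lambda}$. The Master computes $W=\sum_\lambda h_\lambda Y_\lambda$.

Each $Y_\lambda$ consists of $m/t$ symbols of $\mathbb F$. Worker $i$ thus returns $a_im/t\le\tau v_im$ symbols, and $T(v)\le\tau$. ∎

## V. A System of Local Checks

The proof of Theorem 1 has two parts. Here we express Example 2 through checks that each involve at most two variables, and we extend its rank argument to functions of $t$ variables. In Section VI we make copies of the variables and show that serving many choices of copies requires large storage.

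Throughout, $L=6400t^2\kappa$ and the vectors $g_i$ come from Lemma 5.

### A. Variables and checks

Let $e_{aa'}$ denote the $L\times L$ matrix units. There are $2t$ variables $\xi_1,\dots,\xi_{2t}$, called *balls*, with alphabets
$$\xi_b\in\{e_{aa}:a\in[L]\}\quad(b\le t),\qquad \xi_b\in\{e_{aa'}:a\ne a'\}\cup\{0\}\quad(b>t).$$
Their sum $X(\xi)=\sum_b\xi_b$ always has trace $t$.

A *test* is a pair $\gamma=(i,j)\in[40L]^2$, with linear form $c_\gamma(X)=g_i^TXg_j$. We have $c_\gamma(\xi_b)\in\{0,1\}$. Ball $b$ *passes* the test if this value is zero, and *fails* otherwise.

Each test has $2t$ seats for the balls that pass it. For $b,k\in[2t]$, introduce variables
$$\alpha_{\gamma b},\ \beta_{\gamma k}\in[2t]\cup\{*\}.$$
They record the seat of ball $b$ and the occupant of seat $k$, with $*$ meaning none.

Let $\mathcal V$ be the set of all these variables, and let $\Sigma_y$ be the alphabet of $y\in\mathcal V$. Put $\Omega_0=\prod_y\Sigma_y$. Writing $[\cdot]$ for an indicator, the *checks* are the following functions $\Omega_0\to\mathbb F$:
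$$\text{fast checks:}\qquad[\alpha_{\gamma b}=*]-c_\gamma(\xi_b),\qquad[\alpha_{\gamma b}=k]-[\beta_{\gamma k}=b];$$
$$\text{slow checks:}\qquad[\beta_{\gamma k}=*].$$
There are $3200tL^2$ slow checks.

**Lemma 6.** *After fewer than $L^2$ slow checks are removed, the constant function $\mathbf 1$ lies in the span of the remaining checks.*

*Proof.* For one test $\gamma$, the sum of its fast checks minus the sum of its slow checks is
$$2t-c_\gamma(X(\xi))-2t=-c_\gamma(X(\xi)).$$
So $c_\gamma(X(\xi))$ lies in the span for all but fewer than $L^2$ tests. By Lemma 5(b), the forms of these tests have no common nonzero root. They therefore span all linear forms in $X$, including the trace. Finally, $\operatorname{tr}X(\xi)=t$ is a nonzero constant. ∎

### B. Symmetrization

A *$d$-event* prescribes the values of at most $d$ variables. Let $\mathcal J_d$ be the $\mathbb F$-span of the indicators of $d$-events.

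**Lemma 7.** *There is a linear map $\Psi$ from $\mathcal J_t$ to the homogeneous polynomials of degree $t$ in the entries of an $L\times L$ matrix $X$, such that $\Psi(\mathbf 1)=(\operatorname{tr}X/t)^t$ and, for every $f\in\mathcal J_{t-2}$:*

*(a) $\Psi(\phi f)=0$ if $\phi$ is a fast check;*

*(b) $c_\gamma(X)$ divides $\Psi(\phi f)$ if $\phi$ is a slow check of the test $\gamma$.*

*Proof.* Let $\mathcal G$ be the set of integer matrices of the form $X(\xi)$. For $X\in\mathcal G$, define a distribution $P_X$ on $\Omega_0$ as follows.

Choose $\xi$ uniformly among the sequences with sum $X$. Independently for each test $\gamma$, choose a uniform permutation $\rho$ of $[2t]$. If ball $b$ passes, set $\alpha_{\gamma b}=\rho(b)$ and $\beta_{\gamma\rho(b)}=b$. If it fails, set both variables to $*$. Every fast check vanishes on the support of $P_X$.

The denominators of all probabilities have only prime factors at most $2t$. We may therefore regard the probabilities as elements of $\mathbb F$.

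*The probability of a $t$-event is a polynomial.* Each prescription in the event does exactly one of two things. A prescription $\beta_{\gamma k}=*$ *declares a seat empty*. Any other prescription *names a ball*: it fixes $\xi_b$, fixes $\alpha_{\gamma b}$, or sets $\beta_{\gamma k}=b$.

Suppose the event prescribes $r_\gamma$ distinct ball–seat pairs and $r'_\gamma$ empty seats for test $\gamma$. If the pairs do not form a matching, or use a seat declared empty, the probability is zero. Otherwise, write $x^{\underline r}=x(x-1)\cdots(x-r+1)$. Exactly $c_\gamma(X)$ balls fail test $\gamma$, so the probability conditional on $\xi$ is
$$\varepsilon(\xi)\prod_\gamma\frac{c_\gamma(X)^{\underline{r'_\gamma}}}{(2t)^{\underline{r_\gamma+r'_\gamma}}}.\tag{2}$$
Here $\varepsilon(\xi)\in\{0,1\}$ depends only on the named balls. It indicates that they take the prescribed values and pass or fail as required.

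Suppose $n_1$ balls of the first group and $n_2$ of the second are named. The probability that they take any given values is
$$\frac{\prod_\zeta x_\zeta^{\underline{n_\zeta}}}{t^{\underline{n_1}}\;t^{\underline{n_2}}},$$
where $n_\zeta$ counts the named balls assigned the value $\zeta$, and $x_\zeta$ counts all balls with that value. Each $x_\zeta$ is an entry of $X$, except that $x_0=t-\sum_{a\ne a'}X_{aa'}$.

Averaging (2) thus gives a polynomial in $X$ of degree at most $n_1+n_2+\sum_\gamma r'_\gamma\le t$. If $r'_\gamma\ge1$, it equals $c_\gamma(X)$ times a polynomial of degree at most $t-1$. Since $\operatorname{tr}X/t=1$ on $\mathcal G$, we can homogenize it to degree $t$, preserving this factor.

*The polynomial is unique.* Let a form of degree $t$ over $\mathbb F$ vanish on $\mathcal G$. Substitute $X_{11}=t-\sum_{a>1}X_{aa}$. The result has degree at most $t$ in the other entries. It vanishes at all nonnegative integer points with coordinate sum at most $t$, because each such point comes from a member of $\mathcal G$.

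As the characteristic exceeds $t$, the polynomials $\prod_j\binom{x_j}{d_j}$ with $\sum_jd_j\le t$ form a basis in degree at most $t$. Their evaluation matrix on these points is triangular with unit diagonal. So the substituted polynomial is zero. The substitution is a dehomogenization, so the form is zero too.

*The map.* For $f\in\mathcal J_t$, let $\Psi(f)$ be the unique form of degree $t$ that equals $\sum_\omega P_X(\omega)f(\omega)$ at every $X\in\mathcal G$. This map is linear and has the stated value at $\mathbf 1$. Part (a) holds because fast checks vanish on the supports. In part (b), $\phi f$ is a combination of indicators of $t$-events with $r'_\gamma\ge1$. ∎

### C. A matrix-valued functional

Let $M=\binom{L+t-1}{t}$.

**Lemma 8.** *There are a function $\pi:\Omega_0\to\mathbb F^{M\times M}$ and subspaces $U_\phi\subseteq\mathbb F^M$, one for each check, such that:*

*(a) $\Pi=\sum_\omega\pi(\omega)$ is invertible;*

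*(b) for every $f\in\mathcal J_{t-2}$, the columns of $\sum_\omega\phi(\omega)f(\omega)\pi(\omega)$ lie in $U_\phi$;*

*(c) $U_\phi=0$ for fast checks, and $\dim U_\phi\le Mt/L$ for slow checks.*

*Proof.* Let $u,w$ be vectors of $L$ indeterminates. For $f\in\mathcal J_t$, take the coefficient matrix of $\Psi(f)(uw^T)$. Its rows are indexed by the degree-$t$ monomials in $u$, and its columns by those in $w$. This is a linear map from $\mathcal J_t$ to $\mathbb F^{M\times M}$. Extend it linearly to all functions on $\Omega_0$. The extension has the form $f\mapsto\sum_\omega f(\omega)\pi(\omega)$, which defines $\pi$.

The matrix $\Pi$ represents $t^{-t}(u^Tw)^t$. It is diagonal, and its diagonal entries are multinomial coefficients times $t^{-t}$. These are nonzero because the characteristic exceeds $t$.

For fast checks, apply Lemma 7(a). For a slow check of $\gamma=(i,j)$, note that
$$c_\gamma(uw^T)=(g_i^Tu)(g_j^Tw).$$
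By Lemma 7(b), every column in (b), read as a form in $u$, is divisible by $g_i^Tu$. Let $U_\phi$ be the space of such forms. Its dimension is at most
$$\binom{L+t-2}{t-1}=\frac{Mt}{L+t-1}\le\frac{Mt}{L}.\qquad∎$$

## VI. Lower Bound on the Storage of Linear Codes

We now prove Theorem 1.

### A. The collusion pattern

Replace each variable $y$ by $N_y=\lceil2|\Sigma_y|\ln(2|\mathcal V|)\rceil$ copies. Let $\Omega$ be the set of assignments to all copies.

There is one worker for each check and each choice of one copy of every variable in that check. Worker $i$ has the function $\phi_i:\Omega\to\mathbb F$ obtained by evaluating its check on its copies. Define
$$\mathcal Z=\big\{Z:\ \mathbf 1\notin\operatorname{span}\{\phi_i:i\in Z\}\big\}.$$

This pattern is ideal by the standard span program construction [17]. To share $W\in\mathbb F$, choose a uniform linear functional $\Lambda$ on $\mathbb F^\Omega$ subject to $\Lambda(\mathbf 1)=W$, and give $\Lambda(\phi_i)$ to worker $i$.

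There are $O(tL^2)$ variables. Balls have at most $L^2$ values, and the other variables have $2t+1$. Counting the three kinds of checks gives
$$n=O\big((t^2L^4+t^4L^2+t^2L^2)\log^2(tL)\big)=O\big(t^{10}\kappa^4\log^2(t\kappa)\big).$$

A *selector* $J$ chooses one copy of every variable. It extracts an assignment $\omega_J\in\Omega_0$ from each $\omega\in\Omega$. For every check $\phi$, it also selects the worker $i(\phi,J)$ whose function is $\omega\mapsto\phi(\omega_J)$.

The speed vector $v^J$ gives speed $L^2$ to the selected workers of fast checks, speed $1$ to the selected workers of slow checks, and speed $0$ to all others. These vectors form the family in the theorem.

A set whose complement has total speed below $L^2$ contains all selected fast workers and misses fewer than $L^2$ selected slow workers. By Lemma 6, it is not in $\mathcal Z$. Hence
$$C(v^J)\ge L^2.\tag{3}$$

### B. Consequences of fast decoding

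Fix a linear code with storage $s$. Call $J$ *served* if $T(v^J)\le\kappa/C(v^J)$.

For each $\omega\in\Omega$, the set $Z_\omega=\{i:\phi_i(\omega)=0\}$ belongs to $\mathcal Z$, because every function in its span vanishes at $\omega$. The matrices of Lemma 4 can therefore be written as
$$E_i^{Z_\omega}=\phi_i(\omega)H_i(\omega).$$
The matrix-valued functions $H_i$ have at most $sm$ rows and do not depend on any selector.

Let $J$ be served. By Lemma 4 and (3), there are matrices $R_\phi$, depending on $J$, such that
$$\sum_\phi\phi(\omega_J)\,R_\phi\,H_{i(\phi,J)}(\omega)=I_m\qquad\text{for all }\omega\in\Omega,\tag{4}$$
with $\operatorname{rank}R_\phi\le\kappa m/L^2$ for every slow check. By Lemma 8(c),
$$\dim\sum_\phi U_\phi\otimes\operatorname{col}(R_\phi)\le3200tL^2\cdot\frac{Mt}{L}\cdot\frac{\kappa m}{L^2}=\frac{Mm}{2}.$$
Let $\Theta_J$ be the space of row vectors in $\mathbb F^{Mm}$ that annihilate this subspace. Then $\dim\Theta_J\ge Mm/2$. By Lemma 8(b), for every $\theta\in\Theta_J$, every check $\phi$ and every $f\in\mathcal J_{t-2}$,
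$$\sum_{\omega\in\Omega_0}f(\omega)\,\phi(\omega)\,\theta\big(\pi(\omega)\otimes R_\phi\big)=0.\tag{5}$$

### C. The dimension count

*A basis.* In each alphabet, fix a *default* symbol $o$. Let $\delta_a$ be the indicator of the symbol $a$, and put
$$\chi_o=\delta_o,\qquad\chi_a=\delta_a-\delta_o\quad(a\ne o).$$
Under the pairing $\langle f,f'\rangle=\sum_af(a)f'(a)$, the dual basis consists of $\mathbf 1$ and the $\delta_a$ with $a\ne o$.

Taking products gives bases $\{\chi_\eta\}$ of the functions on $\Omega_0$ and on $\Omega$, indexed by assignments $\eta$. The coefficient of $\chi_\eta$ in a function is the sum of that function over all assignments agreeing with $\eta$ in its non-default positions. On $\Omega_0$, this has two consequences:

- The all-default coefficient of a function is the sum of its values.
- A function orthogonal to $\mathcal J_{t-2}$ involves only those $\chi_\eta$ for which $\eta$ has at least $t-1$ non-default positions.

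For $\eta\in\Omega$, let $d(\eta)$ be its number of default positions. Call $\eta$ *covered* if some served selector chooses only default positions of $\eta$. For each covered $\eta$, fix one such selector $J$. For $\theta\in\Theta_J$, define the row-vector-valued function
$$\mu_{\eta,\theta}(\omega)=\theta\big(\pi(\omega_J)\otimes I_m\big)\prod_{c\text{ not selected by }J}\chi_{\eta_c}(\omega_c).$$
Fix an integer $h\ge0$. Let $\mathcal M_h$ be the span of all these functions with $d(\eta)\le h$. We bound its dimension from both sides.

*Lower bound.* In the expansion of $\mu_{\eta,\theta}$, the coefficient of $\chi_\eta$ is $\theta(\Pi\otimes I_m)$. Every other term has fewer default positions.

Consider a sum $\sum_\eta\mu_{\eta,\theta_\eta}$ in which some $\theta_\eta$ is nonzero, and choose such an $\eta$ with $d(\eta)$ largest. The coefficient of $\chi_\eta$ in the sum is $\theta_\eta(\Pi\otimes I_m)$, which is nonzero by Lemma 8(a). Hence
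$$\dim\mathcal M_h\ge\frac{Mm}{2}\,\#\{\eta\text{ covered}:d(\eta)\le h\}.\tag{6}$$

*Upper bound.* Let $\mu=\mu_{\eta,\theta}$ with $d(\eta)\le h$. By (4),
$$\mu(\omega)=\sum_\phi\Big[\phi(\omega_J)\,\mu(\omega)\,(I_M\otimes R_\phi)\Big]\big(I_M\otimes H_{i(\phi,J)}(\omega)\big).$$
The bracket equals $\phi(\omega_J)\,\theta(\pi(\omega_J)\otimes R_\phi)$ times the product over the unselected copies. By (5), each entry of the first factor, as a function on $\Omega_0$, is orthogonal to $\mathcal J_{t-2}$.

All selected positions of $\eta$ are default. Each entry of the bracket is therefore a combination of functions $\chi_{\eta'}$ with $d(\eta')\le h-t+1$.

Thus $\mathcal M_h$ lies in the span of the products of these $\chi_{\eta'}$ with the rows of the functions $I_M\otimes H_i$. There are at most $nMsm$ such rows, and they are the same for every selector. Hence
$$\dim\mathcal M_h\le nMsm\;\#\{\eta:d(\eta)\le h-t+1\}.\tag{7}$$

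Combine (6) and (7), multiply by $2^{-h}$, and sum over $h\ge0$. This gives
$$\sum_{\eta\text{ covered}}2^{-d(\eta)}\le4ns\,2^{-t}\sum_{\eta\in\Omega}2^{-d(\eta)}.\tag{8}$$

### D. Completing the proof

Draw $\eta\in\Omega$ with probability proportional to $2^{-d(\eta)}$. Its positions are independent, and each copy of $y$ is default with probability $1/(2|\Sigma_y|-1)$. By the choice of $N_y$ and a union bound, every variable has a default copy with probability at least $1/2$.

Conditioned on this event, choose one default copy of each variable uniformly at random. By symmetry among the copies, the resulting selector is uniform. If it is served, then $\eta$ is covered. Therefore (8) yields
$$\tfrac12\cdot(\text{fraction of served selectors})\le\Pr[\eta\text{ is covered}]\le4ns\,2^{-t}.$$
This proves the first statement of Theorem 1.

For the second, take $t=\kappa=\lceil2n^{1/15}\rceil$. For large $n$ we have $2t\le n$, and the construction uses $O(n^{14/15}\log^2n)\le n$ workers. Add workers with function zero and speed zero to reach exactly $n$. A code with slowdown at most $n^{1/15}$ serves every selector, so
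$$s\ge\frac{2^t}{8n}\ge2^{n^{1/15}}.\qquad∎$$

**Remark (equal speeds).** Unequal speeds are not essential. List each fast check $L^2$ times and give every selected worker speed one. Inequality (3) and the rest of the proof are unchanged, while $n$ grows by a factor of at most $L^2$. So the second statement of Theorem 1 holds with $1/21$ in place of $1/15$ even if every worker either runs at speed one or does not respond.

## VII. Workers That Respond in a Fixed Order

We prove Theorem 3.

*The pattern.* Take the vectors of Lemma 5 and a uniform key $K\in\mathbb F^L$. To share $W\in\mathbb F$, give $g_i^TK$ to worker $i\in[40L]$. For $1\le j<L$, give $W+\sum_{l>j}K_l$ to a further worker $b_j$. Let $\mathcal Z$ consist of the sets that learn nothing in this scheme. Since the scheme is linear and the secret is one symbol, all other sets recover $W$. So $\mathcal Z$ is ideal.

Let $D_j$ be the set of $i\in[40L]$ for which the $j$th coordinate of $g_i$ is zero. The key with $K_j=-W$ and all other entries zero shows that
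$$D_j\cup\{b_1,\dots,b_{j-1}\}\in\mathcal Z\qquad(1\le j\le L).\tag{9}$$

For $j<L$, give speed $L$ to $b_j$, speed one to $D_j$, and speed zero to the others. By Lemma 5(a), the workers of $D_j$ can compute $\sum_{l>j}K_l$ even after $L$ of them are removed. Hence $C(v)\ge L$.

*Lower bound.* Consider a fixed-order code with slowdown $\kappa$, and measure entropy in symbols of $\mathbb F$. Let $V$ consist of the first $\lfloor\kappa m/L\rfloor$ symbols of every worker in $[40L]$, and let $V_j$ be the part that comes from $D_j$. Let $B_j$ consist of the entire sequences of $b_1,\dots,b_j$.

For $j<L$, the pair $(V_j,B_j)$ determines $W$. By (9), both $(V_j,B_{j-1})$ and $B_j$ are independent of $W$. Therefore
$$H(V_j\mid W,B_{j-1})=H(V_j\mid B_{j-1})\ge H(V_j\mid B_j)=H(V_j\mid W,B_j)+m.$$
It follows that $I(V;B_j\mid W,B_{j-1})\ge I(V_j;B_j\mid W,B_{j-1})\ge m$. Summing over $j$ with the chain rule,
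$$(L-1)m\le I(V;B_{L-1}\mid W)\le H(V)\le40\kappa m .$$

*Upper bound.* For any ideal pattern, let each worker return its one-symbol share. At time $n/C(v)$, every unfinished worker has speed less than $C(v)/n$. Their total speed is less than $C(v)$, so the finished workers form a set outside $\mathcal Z$. The Master can then decode. ∎

## VIII. Conclusion and Open Problems

Staircase codes adapt to stragglers at no cost in storage, but this does not extend to all patterns with small secret shares. In large characteristic, a pattern can be ideal while every linear code with nearly optimal latency needs storage $2^{n^{\Omega(1)}}$. When the speeds are announced, resharing codes reach a factor two of the optimum with storage $2^{O(n\log n)}$ for every ideal pattern.

Three questions remain.

1. What is the true exponent? Theorem 2 suggests that, for the worst ideal patterns and slowdown at least two, slowdown times the logarithm of storage may be nearly linear in $n$.
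2. Does Theorem 1 hold in fixed characteristic? Lemmas 7 and 8 both need the characteristic to grow with $t$.
3. Can nonlinear responses avoid the storage bound? Theorem 3 rules this out only for a fixed response order.

## Appendix: Proof of Lemma 5

Choose the vectors independently and uniformly from $\{0,1\}^L$. A uniform binary vector lies in a given proper subspace with probability at most $1/2$. Indeed, in a nonzero linear equation, fixing all coordinates but one with a nonzero coefficient leaves at most one solution.

Fix $j$ and a set of $L$ deleted indices. Expose the other $39L$ vectors one at a time, and track the span of those whose $j$th coordinate is zero. Until this span is the whole hyperplane, each new vector enlarges it with probability at least $1/4$. If it never becomes the whole hyperplane, at least $38L$ steps fail to enlarge it. This has probability at most $\binom{39L}{L}(3/4)^{38L}$.

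By a union bound, (a) fails with probability at most
$$L\binom{40L}{L}\binom{39L}{L}\Big(\frac34\Big)^{38L}\le L\Big((40e)^2\big(\tfrac34\big)^{38}\Big)^L<L\,4^{-L}<1.$$

Fix vectors satisfying (a). Since $L\ge2$, they span $\mathbb F^L$ after any $L$ deletions. If $X\ne0$, it follows that $g_i^TX\ne0$ for more than $L$ indices $i$. For each such $i$, likewise $g_i^TXg_j\ne0$ for more than $L$ indices $j$. This proves (b). ∎

## References

[1] R. Bitar, P. Parag, and S. El Rouayheb, "Minimizing latency for secure coded computing using secret sharing via Staircase codes," arXiv:1802.02640, 2018.

[2] R. Bitar and S. El Rouayheb, "Staircase codes for secret sharing with optimal communication and read overheads," *IEEE Trans. Inf. Theory*, 2018.

[3] H. Wang and D. S. Wong, "On secret reconstruction in secret sharing schemes," *IEEE Trans. Inf. Theory*, 2008.

[4] W. Huang, M. Langberg, J. Kliewer, and J. Bruck, "Communication efficient secret sharing," *IEEE Trans. Inf. Theory*, 2016.

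[5] U. Martínez-Peñas, "Communication efficient and strongly secure secret sharing schemes based on algebraic geometry codes," arXiv:1610.06082.

[6] R. Bitar, Y. Xing, Y. Keshtkarjahromi, V. Dasari, S. El Rouayheb, and H. Seferoglu, "Private and rateless adaptive coded matrix-vector multiplication," arXiv:1909.12611.

[7] X. Yao, N. Liu, and W. Kang, "The capacity of private information retrieval under arbitrary collusion patterns," arXiv:2001.03843.

[8] O. Alrabiah and V. Guruswami, "An exponential lower bound on the sub-packetization of MSR codes," *STOC*, 2019.

[9] A. A. Razborov, "Applications of matrix methods to the theory of lower bounds in computational complexity," *Combinatorica*, 1990.

[10] T. Pitassi and R. Robere, "Lifting Nullstellensatz to monotone span programs over any field," *STOC*, 2018.

[11] A. Beimel, A. Ben-Efraim, C. Padró, and I. Tyomkin, "Multi-linear secret-sharing schemes," *TCC*, 2014.

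[12] M. Minsky and S. Papert, *Perceptrons*, MIT Press, 1969.

[13] R. Smolensky, "Algebraic methods in the theory of lower bounds for Boolean circuit complexity," *STOC*, 1987.

[14] M. Ye and E. Abbe, "Communication-computation efficient gradient coding," *ICML*, 2018.

[15] I. Fosli, Y. Ishai, V. I. Kolobov, and M. Wootters, "On the download rate of homomorphic secret sharing," *ITCS*, 2022.

[16] L. Csirmaz, "The size of a share must be large," *J. Cryptology*, 1997.

[17] M. Karchmer and A. Wigderson, "On span programs," *Structure in Complexity Theory*, 1993.
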